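\documentclass[]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{The minimax cost of density modification based\\ reliability sensitivity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density modification based sensitivity indices compare a failure probability with its values under perturbed input laws. They are usually computed by reweighting a single sample. This paper studies how many calls to the numerical model they need in the worst case, when the $m$ probabilities involved are at least $p\le 1/(40m)$ and each is wanted with relative error $\eps\le 0.1$ and confidence $1-\alpha\ge 0.95$.
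In units of the Monte Carlo cost of one probability, and up to universal constants, the best design fixed in advance costs $M$, the integral of the pointwise maximum of the densities. Every sequential design costs at least $R+\eps M$, where $R$ is a $\chi^2$ radius of the family. Two stages attain this bound if $\alpha\le 1/m$, and otherwise lose at most a factor of order $\sqrt{\log m}$ on the second term.
For $d$ independent inputs with a common law, perturbed one at a time in the same way, $M$ stays bounded as $d$ grows if and only if the likelihood ratio is bounded, and $R$ if and only if it is square integrable. For Gaussian inputs whose variance is multiplied by $V>1$, they grow like $d^{1-1/V}$ and $d^{(V-2)_+/(V-1)}$, up to logarithms. When $p$, $\eps$ and $\alpha$ are at least inverse polynomial in $d$, these exponents cannot be improved even for monotone models.
\end{abstract}

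\section{Introduction}

A structural reliability study assigns probability laws to the inputs of a computer model and deduces a probability of failure. These laws are rarely known well. An engineer who has fitted a distribution to a few decades of river flows, for example, needs to know whether a slightly different fit would change the verdict on a dyke. Since each run of the model is expensive, the study cannot be repeated for every alternative.

Lema\^itre \emph{et al.} \cite{L} proposed a method for this situation. Let $G:\mathbb{R}^d\to\mathbb{R}$ be a deterministic model, and let $\mathbf{X}$ have independent components and density $f=\prod_i f_i$. Replacing one marginal $f_i$ by a perturbed density $f_{i\delta}$ turns $P=\PP(G(\mathbf{X})<0)$ into a probability $P_{i\delta}$. Their index $S_{i\delta}$ is the increasing function of $P_{i\delta}/P$ given by
\[
\mathrm{sign}(S_{i\delta})\log(1+|S_{i\delta}|)=\log(P_{i\delta}/P).
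\]
They estimate all the indices by reweighting the Monte Carlo sample drawn for $P$. With no regularity assumption on $G$, they prove asymptotic normality under two conditions:
\[
\text{(i) } f_{i\delta} \text{ vanishes wherever } f_i \text{ does},\qquad
\text{(ii) } \int f_{i\delta}^2/f_i<\infty .
\]
Their list of further work begins with reducing the number of calls to $G$ by importance sampling, subset methods or sequential methods. The indices have since been extended to quantiles \cite{SID} and to other perturbations \cite{GSSI}, with the same reweighting. In \cite{GSSI} an empirical rule limits the perturbation to what the available sample can support.

The aim of this work is to find how far the number of calls can be reduced, in the same assumption-free setting. There are three questions:
\begin{itemize}
\item how large must a Monte Carlo sample be, whatever estimator is applied to it?
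\item what is gained by the best design chosen before any run?
\item what more is gained by choosing the runs in the light of earlier ones?
\end{itemize}
For rare events and in the worst case over $G$, we give a lower bound for the first question and answer the second up to universal constants. We answer the third up to universal constants at Bonferroni confidence levels, and up to the square root of a logarithm at other levels. One consequence concerns condition (ii). For identically perturbed inputs, it does not prevent the cost of every fixed design from growing with $d$, relative to the cost of estimating $P$. Yet it is exactly the condition under which a second stage removes this growth at high precision.

Several authors have considered the estimation of many integrals from one sample. Demange-Chryst, Bachoc and Morio \cite{DBM} give an adaptive algorithm and apply it to the influence of input distributions. Beh and Morio \cite{BM} characterise the optimal sampling density for a given vector of integrands. That density depends on $G$, whereas here the calls spent on learning about $G$ are counted. For a single target, the sample size required by importance sampling is studied in \cite{CD}.

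Two further works are closest to ours. Cohen \cite{C} estimates the weight of a subset under several weightings by sampling in proportion to the largest weight, and proves for unbiased estimators that a sample drawn in advance cannot be much smaller. Our result on fixed designs is a version of this for arbitrary estimators. Chen, Pacchiano and Paschalidis \cite{CPP} evaluate several policies to a given \emph{absolute} error, at a cost governed by the radius $\rho(J)$ defined below, after a pilot whose cost is linear in the inverse error. For the \emph{relative} error needed here, no fixed design reaches that radius in general. We also mention that Heinrich \cite{H} showed that adaption gives polynomial gains for vector-valued means on $L_p$ balls. To our knowledge, the two-sided bounds on the sequential cost, their evaluation for independent inputs, and the lower bounds for monotone models are new.

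The article is organised as follows. Section~\ref{sec:designs} defines the designs and the accuracy criterion. Section~\ref{sec:bounds} states the bounds and describes the two-stage estimator. Section~\ref{sec:cases} treats Gaussian inputs and monotone models, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the appendices.

\section{Methodologies of sampling}\label{sec:designs}

We collect the joint input densities of interest in a family $(h_j)_{j\in J}$ of size $m\ge2$, with $h_0=f$. In \cite{L} the other members are the densities $f_{i\delta}\prod_{k\ne i}f_k$, for the inputs $i$ and the values of $\delta$ under study. Until Section~\ref{sec:indep} they may be arbitrary probability densities on $\mathbb{R}^d$. Write $H_j$ for the law with density $h_j$, and put
\[
A=\{G<0\},\qquad P_j=H_j(A),\qquad
\mathcal{G}_p=\{G \text{ Borel}: P_j\ge p\text{ for all } j\in J\}.
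\]

A \emph{procedure with $N$ calls} evaluates $G$ at points $\mathbf{x}^1,\dots,\mathbf{x}^N$ and returns estimates $\hat P_j$. Each point and each estimate is a measurable function of a random seed and of the values already observed. The procedure knows the densities, and only calls to $G$ are counted.

\begin{definition}
A procedure is \emph{accurate} if
\[
\PP\big(|\hat P_j-P_j|>\eps P_j\big)\le\alpha
\qquad\text{for all } j\in J\text{ and all } G\in\mathcal{G}_p .
\]
We denote the least number of calls of an accurate procedure by
\begin{itemize}
\item $N_{\mathrm{MC}}$ when the points are drawn independently from $f$;
\item $N_1$ when they depend on the seed only (one stage);
\item $N_2$ when they form two batches, the second of which may depend on the values observed in the first;
\item $N_\infty$ when there is no restriction.
\end{itemize}
\end{definition}

Throughout the paper we assume
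\begin{equation}\label{eq:range}
0<p\le\frac1{40m},\qquad 0<\eps\le\frac1{10},\qquad 0<\alpha\le\frac1{20},
\end{equation}
and we put
\[
L=\log(1/\alpha),\qquad N_0=\frac{L}{p\,\eps^2}.
\]
Thus $N_0$ is the order of the Monte Carlo cost of $P$ alone. The letters $c,C$ denote positive constants, universal unless stated otherwise. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

\paragraph*{Probabilities and indices}
An accurate procedure estimates each $\log(P_j/P)$ within $3\eps$, with probability at least $1-2\alpha$. Conversely, suppose a procedure estimates each $\log(P_j/P)$ within $\eps/3$, with probability at least $1-\alpha/2$. It becomes accurate once we add a Monte Carlo sample of size $CN_0$ that estimates $P$ with relative error $\eps/3$ and the same confidence. Hence the lower bounds below also hold for the indices alone, after subtracting $CN_0$.

\paragraph*{Three measures of the size of a family}
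Let $h^*=\max_j h_j$. For a nonempty $I\subseteq J$, let $\Pi(I)$ be the set of probability vectors on $I$, and write $h_\mu=\sum_{k\in I}\mu_kh_k$ for $\mu\in\Pi(I)$.

\begin{definition}
We put
\[
K(p)=\max_{j\in J}\ \sup_{B:\,H_j(B)\ge 6p}\frac{H_j(B)}{H_0(B)},\qquad M=\int h^*,
\]
\[
\rho(I)=\min_{\mu\in\Pi(I)}\ \max_{j\in I}\int\frac{h_j^2}{h_\mu},\qquad
R=\max_{\emptyset\ne I\subseteq J}\rho(I).
\]
\end{definition}

The number $M$ is the Shtarkov integral of universal coding \cite{S}. The number $\rho(I)-1$ is the radius of the smallest $\chi^2$ ball that contains the subfamily $I$ and is centred in its convex hull. The minimum is attained, by Fatou's lemma. We have $1\le M\le m$ and, by Lemma~\ref{lem:saddle} below, $1\le R\le 2M$.

\section{Bounds on the number of calls and a two-stage estimator}\label{sec:bounds}

\subsection{Main result}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, in every dimension, for every family of $m\ge2$ densities and all $p,\eps,\alpha$ satisfying \eqref{eq:range},
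\begin{align}
c\,K(p)\,N_0\ &\le\ N_{\mathrm{MC}},\label{eq:MC}\\
c\,M\,N_0\ &\le\ N_1\ \le\ C\,M\,N_0,\label{eq:one}\\
c\,(R+\eps M)\,N_0\ &\le\ N_\infty\ \le\ N_2\ \le\
C\Big(R+\eps M\sqrt{1+L^{-1}\log m}\,\Big)N_0 .\label{eq:seq}
\end{align}
In particular, if $\alpha\le1/m$, both $N_2$ and $N_\infty$ are of exact order $(R+\eps M)N_0$. The lower bounds remain true if accuracy is only required for $C^\infty$ models, and each call also returns all the derivatives of $G$ at the chosen point.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. The condition $\alpha\le1/m$ holds whenever the $m$ statements are made simultaneous by a Bonferroni correction. The lower bound in \eqref{eq:seq} applies to any accurate method, whether it uses design points, subset simulation or a surrogate model.

The difference between \eqref{eq:one} and \eqref{eq:seq} can be understood as follows. Each perturbation gives extra weight to a tail of one input. Failures in any one of these tails may matter, so a fixed design has to measure all of them precisely. But too many tails cannot be well populated at once: their contributions would add up in every $P_j$, and each would then be small in relative terms. A sequential design first finds the tails that matter, at a cost proportional to $M/\eps$. It then measures only those, at a cost proportional to $R/\eps^2$.

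\subsection{The estimators}\label{sec:algo}

The upper bound in \eqref{eq:one} is attained by importance sampling from $h^*/M$. For \eqref{eq:seq}, put
\[
\Lambda=\log(6m/\alpha),\qquad \eta=\eps\sqrt{\Lambda/L}\ \ge\eps .
\]
If $\eta>1$, we use the one-stage estimator. Otherwise, the first stage evaluates $G$ at $n_0+n_1$ independent points of density $h^*/M$, where $n_0=\lceil12M\Lambda/p\rceil$ and $n_1=\lceil M\Lambda/(p\eta)\rceil$.

\paragraph*{Orders of magnitude}
From the first $n_0$ points, compute the importance sampling estimates $\tilde P_j$. Put $r_j=\max(1,\tilde P_j/p)$ and $v_j=h_j/r_j$. For each $k\ge0$ such that $I_k=\{j:2^k\le r_j<2^{k+1}\}$ is nonempty, let $\phi_k$ be a mixture that attains $\rho(I_k)$. Put $\phi=\sum_k4^{-k}\phi_k$.

\paragraph*{Choice of the sampling density}
Go through the other points $\mathbf{X}^1,\dots,\mathbf{X}^{n_1}$ in order. Starting from $W_{0,j}=1$, define
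\[
\lambda_{t,j}=\frac{W_{t-1,j}}{\sum_k W_{t-1,k}},\qquad
g_t=\eta h^*+\sum_j\lambda_{t,j}\frac{v_j^2}{\phi},
\]
\[
y_{t,j}=\Big(\1_A\,\frac{\eta\,v_j^2}{h^*g_t}\Big)(\mathbf{X}^t),\qquad
W_{t,j}=W_{t-1,j}(1+y_{t,j}).
\]
Let $g=n_1^{-1}\sum_tg_t$ and $Z=\int g$. The update is a form of the multiplicative weights rule \cite{FS}, and the term $\eta h^*$ is a defensive component in the sense of \cite{He}.

\paragraph*{Second stage}
Draw $n_2=\lceil 91(R+\eta M)\log(6/\alpha)/(p\eps^2)\rceil$ independent points of density $g/Z$. Return as $\hat P_j$ the average of $Z\,\1_A\,h_j/g$ over these points. This is again the reweighting of a single sample, as in \cite{L}.

\subsection{Independent inputs}\label{sec:indep}

Now take one perturbation per input, so that $J=\{0,\dots,d\}$, and assume (i). Under $f$, the likelihood ratios $w_0=1$ and $w_i=f_{i\delta}(X_i)/f_i(X_i)$ are independent with mean $1$. Clearly $M=\E\max_jw_j$. The radius $R$ also reduces to one-dimensional integrals.

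\begin{proposition}\label{prop:indep}
In this setting, let
\[
D=\max_{\pi\in\Pi(J)}\ \sum_{j=0}^d\E\min\big(w_j,\ \pi_jw_j^2\big).
\]
Then $D/4\le R\le 8D$. If $w_1,\dots,w_d$ all have the law of a variable $w$, then, up to universal constants,
\begin{equation}\label{eq:iid}
M\asymp1+\int_1^\infty\min\big(1,\ d\,\PP(w>t)\big)\,dt,\qquad
R\asymp\E\min\big(dw,\ w^2\big).
\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{app:indep}. Fix the law of $w$ and let $d\to\infty$. By monotone convergence, $M$ stays bounded if and only if $w$ is bounded, and $R$ stays bounded if and only if (ii) holds. With Theorem~\ref{thm:main}, this gives three regimes.

\begin{itemize}
\item If $w$ is bounded, all four costs are of order $N_0$, with constants depending only on the bound. The estimator of \cite{L} attains this order, by inequality \eqref{eq:chernoff} below.
\item If $w$ is unbounded and (ii) holds, then $N_1/N_0\to\infty$. On the other hand, $M\le1+\sqrt{d\,\E w^2}$, so $N_2/N_0$ stays bounded as soon as $\eps\le d^{-1/2}$ and $\alpha\le1/m$.
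\item If (ii) fails, then $N_\infty/N_0\to\infty$, however $p,\eps,\alpha$ are chosen within \eqref{eq:range}.
\end{itemize}

\section{Case studies}\label{sec:cases}

\subsection{Gaussian inputs}

Let the inputs be standard Gaussian. A mean shift replaces one of them by $\mathcal{N}(\delta,1)$, and a variance shift replaces one of them by $\mathcal{N}(0,V)$. The first test case of \cite{L} uses both, with $V$ up to $3$. Condition (ii) holds for every $\delta$, but only for $V<2$.

\begin{proposition}\label{prop:gauss}
Let $d\ge2$, and apply the same shift to each input in turn. Up to constants depending only on $\delta>0$ or $V>1$, the orders of $M$ and $R$ and a lower bound on $K(p)$ are those of Table~\ref{tab}.
\end{proposition}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Shift & $K(p)$, at least & $M$ & $R$\\
\hline\hline
Mean $\delta$ & $e^{\delta\sqrt{2\log(1/p)}}$ & $e^{\delta\sqrt{2\log d}}$ & $1$\\
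\hline
Variance, $1<V<2$ & $(p\sqrt{\log(1/p)})^{1-V}$ & $(d/\sqrt{\log d})^{1-1/V}$ & $1$\\
\hline
Variance, $V=2$ & $(p\sqrt{\log(1/p)})^{-1}$ & $(d/\sqrt{\log d})^{1/2}$ & $\sqrt{\log d}$\\
\hline
Variance, $V>2$ & $(p\sqrt{\log(1/p)})^{1-V}$ & $(d/\sqrt{\log d})^{1-1/V}$ & $d^{\frac{V-2}{V-1}}/\sqrt{\log d}$\\
\hline
\end{tabular}
\caption{Cost factors for Gaussian inputs.}\label{tab}
\end{table}

The computations are in Appendix~\ref{app:indep}. Take $V=3$ and ignore logarithms. Whatever the estimator, a Monte Carlo sample needs at least $p^{-3}\eps^{-2}$ points. The best fixed design needs $d^{2/3}p^{-1}\eps^{-2}$ points, and the best sequential design needs $p^{-1}(d^{1/2}\eps^{-2}+d^{2/3}\eps^{-1})$.

Next take $1<V<2$, $d$ large, $\alpha\le1/m$ and $\eps=1/M$. Then $N_1\asymp Lp^{-1}\eps^{-3}$ while $N_2\asymp Lp^{-1}\eps^{-2}$. This is the largest possible gain, since Theorem~\ref{thm:main} gives $N_1\le CN_\infty/\eps$ for every family.

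\subsection{Monotone models}

The failure sets behind Theorem~\ref{thm:main} are scattered unions of small cubes. The authors of \cite{L} have in mind failures caused by extreme input values, so one may ask whether such sets overstate the difficulty. For variance shifts, the powers of $d$ are unchanged if $G$ is known to be nonincreasing in every input.

\begin{theorem}\label{thm:mono}
Fix $V>1$ and $\gamma\ge1$, and consider $d$ standard Gaussian inputs, each with the variance shift $V$. There are constants $d_0$ and $C$, depending only on $V$ and $\gamma$, with the following property. Let $d\ge d_0$, and let $p,\eps,\alpha\ge d^{-\gamma}$ satisfy \eqref{eq:range}. If a procedure with $N$ calls is accurate for all the nonincreasing models in $\mathcal{G}_p$, then
\[
N\ \ge\ (\log d)^{-C}\Big(d^{\frac{(V-2)_+}{V-1}}+\eps\,d^{1-\frac1V}\Big)N_0 .
\]
If moreover it has one stage, then $N\ge(\log d)^{-C}d^{1-1/V}N_0$.
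\end{theorem}

The proof is given in Appendix~\ref{app:mono}. By Theorem~\ref{thm:main} and Table~\ref{tab}, both bounds are attained up to powers of $\log d$. The hard models are coherent fault trees whose basic events are threshold exceedances. Hiding information in a random monotone formula is an idea that goes back to Talagrand \cite{T}.

\section{Discussion}\label{sec:disc}

\subsection{Conclusion on the designs}
In the worst case and in the range \eqref{eq:range}, the indices come at the price of $P$ alone under the Monte Carlo design only if $K(p)$ is bounded. A better fixed design reduces the factor to $M$, and sequential designs cannot go below the order $R+\eps M$. When $\alpha\le1/m$, a third stage gains at most a constant factor.

\subsection{Quantile and support perturbations}
Two other kinds of perturbation are discussed in \cite{L}. A quantile perturbation rescales the density on each side of a threshold. Its likelihood ratio is bounded, so it belongs to the first regime of Section~\ref{sec:indep}.

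A perturbation that enlarges the support is excluded in \cite{L}, but is covered by Theorem~\ref{thm:main}. Suppose each of the $d$ perturbed marginals puts mass $\sigma>0$ outside the original support. Any mixture of the $d$ perturbed laws has a weight $\mu_j\le1/d$, and then $\int h_j^2/h_\mu\ge\sigma/\mu_j\ge\sigma d$. Since $M\le d+1$, both $N_1/N_0$ and $N_\infty/N_0$ are of order $d$ for fixed $\sigma$.

\subsection{Further work}
The results have the following limits.
\begin{itemize}
\item For fixed $\alpha$, the bounds on the second term of \eqref{eq:seq} differ by a factor of order $\sqrt{\log m}$. We do not know whether it can be removed for independent inputs.
\item The constants have not been optimised and are far apart. The theorems give orders of growth, not practical sample sizes. We have also not studied the computing time needed to sample from $g/Z$.
\item The bounds are for the worst model. A particular model can be much cheaper, and so can a class with quantitative smoothness.
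\end{itemize}

\section*{Appendices}
\appendix

\section{Proofs of the upper bounds}\label{app:upper}

We use Bernstein's inequality \cite{BLM}. If $\bar Y$ is the mean of $n$ independent copies of a variable $Y\in[0,b]$, then
\begin{equation}\label{eq:bernstein}
\PP(|\bar Y-\E Y|>t)\le2\exp\Big(-\frac{nt^2}{2\E Y^2+2bt/3}\Big).
\end{equation}
Since $\E Y^2\le b\,\E Y$, it follows for $0<u\le1$ that
\begin{equation}\label{eq:chernoff}
\PP(|\bar Y-\E Y|>u\,\E Y)\le2\exp\big(-nu^2\,\E Y/(3b)\big).
\end{equation}

\subsection{One stage}
Under the density $h^*/M$, the variable $M\1_Ah_j/h^*$ lies in $[0,M]$ and has mean $P_j\ge p$. By \eqref{eq:chernoff}, $\lceil3M\log(2/\alpha)/(p\eps^2)\rceil$ calls suffice. This proves the upper bound in \eqref{eq:one}.

\subsection{Two stages}
We have $\eta\le C\eps\sqrt{1+L^{-1}\log m}$, so it is enough to prove $N_2\le C(R+\eta M)N_0$. If $\eta>1$, this follows from the one-stage bound. Let $\eta\le1$. Since $M\Lambda/(p\eta)=\eta MN_0$, the procedure of Section~\ref{sec:algo} makes at most $C(R+\eta M)N_0$ calls. We show that it is accurate. Fix $G\in\mathcal{G}_p$.

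\paragraph*{Orders of magnitude}
For $j\in I_k$ we have $v_j^2/\phi\le h_j^2/\phi_k$, and so $\int v_j^2/\phi\le R$. Hence, for every outcome of the first stage,
\[
Z\le R+\eta M .
\]
By \eqref{eq:chernoff}, with probability at least $1-2me^{-\Lambda}=1-\alpha/3$ we have $|\tilde P_j-P_j|\le P_j/2$ for all $j$. From now on we condition on the first $n_0$ points and assume this event. Since $P_j\ge p$, it implies $P_j/2\le pr_j\le3P_j/2$. Thus $\int_A\phi_k\le\max_{j\in I_k}P_j\le2^{k+2}p$, and
\begin{equation}\label{eq:budget}
\int_A\phi\le\sum_{k\ge0}4^{-k}2^{k+2}p=8p .
\end{equation}

\paragraph*{The sampling density}
Because $g_t\ge\eta h^*$ and $v_j\le h^*$, we have $0\le y_{t,j}\le1$. The conditional mean of $y_{t,j}$ given $\mathbf{X}^1,\dots,\mathbf{X}^{t-1}$ is
\[
a_{t,j}=\frac{\eta}{M}\int_A\frac{v_j^2}{g_t}.
\]
By the definition of $g_t$, we have $\sum_j\lambda_{t,j}v_j^2/g_t\le\phi$. So \eqref{eq:budget} gives $\sum_j\lambda_{t,j}a_{t,j}\le8p\eta/M$. Put $\sigma=n_1p\eta/M\ge\Lambda$. At step $t$ the total weight is multiplied by $1+\sum_j\lambda_{t,j}y_{t,j}$, and therefore
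\[
\E\sum_jW_{n_1,j}\le m(1+8p\eta/M)^{n_1}\le me^{8\sigma}.
\]
Fix $j$ and let $T=\sum_ta_{t,j}$. On $[0,1]$ we have $1/(1+y)\le1-y/2$. The conditional mean of $e^{a_{t,j}/2}/(1+y_{t,j})$ is thus at most $1$, and $\E[e^{T/2}/W_{n_1,j}]\le1$. The Cauchy--Schwarz inequality gives $\E e^{T/4}\le\sqrt m\,e^{4\sigma}$, whence
\[
\PP(T>20\sigma)\le\sqrt m\,e^{-\sigma}\le\alpha/6 .
\]
If $T\le20\sigma$, the convexity of $x\mapsto1/x$ gives $\int_Av_j^2/g\le MT/(n_1\eta)\le20p$. In that case
\begin{equation}\label{eq:second}
\int_A\frac{h_j^2}{g}\le20\,p\,r_j^2\le\frac{45P_j^2}{p}.
\end{equation}

\paragraph*{Second stage}
Condition on the whole first stage and assume \eqref{eq:second}. Under the density $g/Z$, the variable $Y=Z\1_Ah_j/g$ has mean $P_j$. It satisfies $0\le Y\le Z/\eta\le Z/\eps$ and $\E Y^2\le45ZP_j^2/p$. By \eqref{eq:bernstein} and $P_j\le P_j^2/p$,
\[
\PP(|\hat P_j-P_j|>\eps P_j)\le2\exp\Big(-\frac{n_2\,p\,\eps^2}{91Z}\Big)\le\frac\alpha3 .
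\]
The three exceptional probabilities add up to less than $\alpha$. \qed

\section{A saddle point}\label{app:saddle}

Let $I\subseteq J$ have $s\ge1$ elements. Let $y=(y_j)_{j\in I}$ be probability densities with respect to a $\sigma$-finite measure. For $\lambda,\mu\in\Pi(I)$, put
\[
\varphi_\mu=\sum_{k\in I}\Big(\mu_k+\frac1s\Big)y_k,\qquad
F(\lambda,\mu)=\int\frac{\sum_j\lambda_jy_j^2}{\varphi_\mu},\qquad
\Psi(y)=\min_\mu\max_\lambda F(\lambda,\mu).
\]

\begin{lemma}\label{lem:saddle}
There are $\lambda,\mu\in\Pi(I)$ such that $u=\sum_j\lambda_jy_j^2$ and $\varphi=\varphi_\mu$ satisfy
\begin{equation}\label{eq:kkt}
\int\frac u\varphi=\Psi(y),\qquad
\int\frac{u\,y_k}{\varphi^2}\le\Psi(y)\quad\text{for all } k\in I .
\end{equation}
The map $y\mapsto\Psi(y)$ is continuous for the $L^1$ norm. For $y=(h_j)_{j\in I}$,
\begin{equation}\label{eq:chain}
\frac{\rho(I)}2\le\Psi(y)\le\int\frac{\sum_j\lambda_jh_j^2}{h_\lambda}\le M .
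\end{equation}
\end{lemma}

\begin{proof}
We have $y_j\le s\varphi_\mu$. By dominated convergence, $F$ is finite, continuous, and differentiable in $\mu$. It is linear in $\lambda$ and convex in $\mu$, so by the minimax theorem it has a saddle point $(\lambda,\mu)$. The derivative of $F(\lambda,\cdot)$ at $\mu$ in the direction of the $k$-th vertex is nonnegative. This means
\[
\int\frac{u\,y_k}{\varphi^2}\le\int\frac{u\sum_l\mu_ly_l}{\varphi^2}\le\int\frac u\varphi,
\]
which proves \eqref{eq:kkt}. As a function on $\mathbb{R}_+^s$, the ratio $y_j^2/\varphi_\mu$ has partial derivatives bounded by $2s+2s^2$, uniformly in $\mu$. This gives the continuity.

For \eqref{eq:chain}, the first inequality holds because $\varphi_\mu/2$ is a mixture of the $h_k$, $k\in I$. The second follows from $\Psi(y)\le F(\lambda,\lambda)$ and $\varphi_\lambda\ge h_\lambda$. The third follows from $\sum_j\lambda_jh_j^2\le h^*h_\lambda$.
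\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{A testing inequality}
We use the two-point method in the form that is standard for bandit problems \cite[Chapters 14--15]{LS}. Let $\mathcal{C}$ be a countable set, and let $G_\xi$ be models indexed by $\xi\in\{0,1\}^{\mathcal{C}}$. Suppose that the result of a call at $\mathbf{x}$ depends only on the bits in a known set $\mathcal{C}(\mathbf{x})$ of size at most $b$.

For $\theta\in[0,1]^{\mathcal{C}}$, let $\PP_\theta$ be the law under which the bits $\xi_a$ are independent Bernoulli variables with means $\theta_a$, independent of the seed. Put $\bar P_k(\theta)=\E_\theta P_k(G_\xi)$. Given a procedure with $N$ calls, put
\[
\nu_a(\theta)=\PP_\theta\big(a\in\mathcal{C}(\mathbf{x}^1)\cup\dots\cup\mathcal{C}(\mathbf{x}^N)\big).
\]
Then $\sum_a\nu_a(\theta)\le bN$. For a one-stage procedure, $\nu_a$ does not depend on $\theta$.

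\begin{lemma}\label{lem:test}
Suppose that the procedure is accurate for those $G_\xi$ that lie in $\mathcal{G}_p$, and that
\begin{equation}\label{eq:var}
\Var_\theta\,P_k(G_\xi)\le\alpha\eps^2p^2/m\qquad\text{for all }\theta\text{ and all } k\in J .
\end{equation}
Let $0\le\theta\le\theta'\le1/2$ coordinatewise. Assume $\bar P_k(\theta)\ge2p$ and $\bar P_k(\theta')\ge2p$ for all $k$, and $\bar P_j(\theta')\ge(1+4\eps)\bar P_j(\theta)$ for some $j$. Then
\[
\sum_a\nu_a(\theta)\,\frac{(\theta'_a-\theta_a)^2}{\theta'_a}\ \ge\ \frac L8 .
\]
\end{lemma}

\begin{proof}
Under either law, Chebyshev's inequality shows that with probability at least $1-\alpha$ every $P_k$ is within $\eps p$ of its mean. On this event $G_\xi\in\mathcal{G}_p$. Put $z=\bar P_j(\theta)$, so that $\eps p\le\eps z/2$. With $\PP_\theta$-probability at least $1-2\alpha$,
\[
\hat P_j\le(1+\eps)(1+\eps/2)z<(1+2\eps)z .
\]
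With $\PP_{\theta'}$-probability at least $1-2\alpha$,
\[
\hat P_j\ge(1-\eps)(1+7\eps/2)z>(1+2\eps)z .
\]
Let $Q$ and $Q'$ be the two laws of the record formed by the seed and the bits in $\mathcal{C}(\mathbf{x}^1),\dots,\mathcal{C}(\mathbf{x}^N)$. This record determines $\hat P_j$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} states that $Q(E)+Q'(E^c)\ge\frac12e^{-KL(Q,Q')}$ for every event $E$. Hence $KL(Q,Q')\ge\log(1/(8\alpha))\ge L/4$, since $\alpha\le1/20$.

Given the past of the record, the bits not yet seen keep their initial independent laws. The chain rule therefore gives $KL(Q,Q')=\sum_a\nu_a(\theta)\,kl(\theta_a,\theta'_a)$, where $kl$ is the divergence between Bernoulli laws. Finally,
\[
kl(x,x')\le\frac{(x'-x)^2}{x'(1-x')}\le\frac{2(x'-x)^2}{x'}\qquad\text{for } x'\le1/2 . \qedhere
\]
\end{proof}

\subsection{The models}
Let $\mathcal{C}$ be the partition of $\mathbb{R}^d$ into half-open dyadic cubes of a given side. For each cube $a$, let $\beta_a$ be a $C^\infty$ function that is positive in the interior of $a$ and zero elsewhere. Put
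\[
G_\xi=\sum_a(1-2\xi_a)\beta_a .
\]
This model is $C^\infty$. Its value and derivatives at $\mathbf{x}$ depend only on the bit of the cube containing $\mathbf{x}$, so $b=1$. Moreover $P_k=\sum_aH_k(a)\xi_a$ and $\bar P_k(\theta)=\sum_aH_k(a)\theta_a$.

Choose $I$ with $\rho(I)=R$. As the side tends to $0$, we have $\sup_aH_k(a)\to0$, and the averages of $h_k$ over the cubes converge to $h_k$ in $L^1$. So every sufficiently fine grid has the following three properties.
\begin{itemize}
\item Condition \eqref{eq:var} holds, since $\Var_\theta P_k\le\sup_aH_k(a)$.
\item We have $M/2\le\sum_a\max_kH_k(a)\le M$.
\item The sequences $(H_k(a))_a$, $k\in I$, seen as densities for the counting measure, have $\Psi\ge R/4$. Indeed, their value of $\Psi$ equals that of the averaged densities, and Lemma~\ref{lem:saddle} applies.
\end{itemize}
Fix an accurate procedure with $N$ calls.

\subsection{The bounds involving $K(p)$ and $M$}
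Let $B$ be a union of cubes with $\kappa=H_j(B)\ge5p$, and write $\nu(B)=\sum_{a\subseteq B}\nu_a(\theta)$. Take $\theta'=\theta+12\eps p\,\1_B/\kappa$, where $\theta$ is either $2p+p\1_B/\kappa$ or the constant $2p$. In both cases $\theta'\le2p+0.44\le1/2$ and $\bar P_j(\theta)\le3p$, while $\bar P_j$ increases by $12\eps p$. Lemma~\ref{lem:test} applies and gives
\begin{align}
\nu(B)&\ge\kappa N_0/1152 &&\text{for }\theta=2p+p\1_B/\kappa,\label{eq:I}\\
\nu(B)&\ge\eps\kappa N_0/96 &&\text{for }\theta=2p .\label{eq:II}
\end{align}

For the Monte Carlo design, $\nu(B)\le NH_0(B)$. Any Borel set of $H_j$-measure at least $6p$ can be approximated by unions of cubes, in both $H_j$-measure and $H_0$-measure, as the grid is refined. So \eqref{eq:I} yields \eqref{eq:MC}.

Now assign each cube $a$ to one index $j$ that maximises $H_j(a)$. This gives disjoint sets $B_j$ whose masses $\kappa_j=H_j(B_j)$ add up to at least $M/2$. Keep only the indices with $\kappa_j\ge M/(4m)$. Their masses add up to at least $M/4$, and each is at least $10p$ by \eqref{eq:range}.

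For a one-stage procedure, $\nu$ does not depend on $\theta$. Summing \eqref{eq:I} over the indices kept gives $N\ge MN_0/4608$, which completes \eqref{eq:one}. For a general procedure, the law $\theta=2p$ in \eqref{eq:II} is the same for all $j$. Summing gives
\begin{equation}\label{eq:search}
N\ge\eps MN_0/384 .
\end{equation}

\subsection{The bound involving $R$}
If $R\le384\eps M$, then \eqref{eq:search} already proves the lower bound in \eqref{eq:seq}. Assume $R>384\eps M$. Apply Lemma~\ref{lem:saddle} to the sequences $(H_k(a))_a$, $k\in I$. We obtain $\lambda$, sequences $u_a$ and $\varphi_a$, and a value $\Psi\ge R/4\ge1/4$. Put $\vartheta_a=u_a/(\Psi\varphi_a^2)$. By \eqref{eq:kkt},
\begin{equation}\label{eq:mass}
\sum_aH_k(a)\vartheta_a\le1\qquad\text{for all } k\in I .
\end{equation}

\paragraph*{The reference law}
Let $B$ be the set of cubes with $0<\vartheta_a\le2m/\Psi$. By \eqref{eq:mass}, the cubes with $\vartheta_a>2m/\Psi$ have total $H_k$-measure at most $\Psi/(2m)$, for each $k\in I$. Also $u_a/\varphi_a\le m\sum_k\lambda_kH_k(a)$. These cubes therefore contribute at most $\Psi/2$ to $\sum_au_a/\varphi_a=\Psi$, and so
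\[
\sum_{a\in B}u_a/\varphi_a\ge\Psi/2 .
\]
Take $\theta=2p+p\,\vartheta\1_B$. Then $\bar P_k(\theta)\le3p$ for $k\in I$, and $p\,\vartheta\1_B\le8pm\le1/5$.

\paragraph*{A neglected index}
Put
\[
q_a=\nu_a(\theta)+\frac NM\max_kH_k(a),\qquad
T_j=\sum_{a\in B}\frac{\vartheta_aH_j(a)^2}{q_a}\quad(j\in I).
\]
We have $\sum_aq_a\le2N$ and $H_j(a)/q_a\le M/N$. In particular $T_j$ is finite, by \eqref{eq:mass}. The Cauchy--Schwarz inequality gives
\[
\sum_j\lambda_jT_j=\frac1\Psi\sum_{a\in B}\frac{(u_a/\varphi_a)^2}{q_a}
\ge\frac{(\Psi/2)^2}{2N\Psi}\ge\frac R{32N}.
\]
Fix $j\in I$ with $T_j\ge R/(32N)$.

\paragraph*{The alternative law}
Let $\theta'=\theta+\Delta$, where $\Delta_a=0$ outside $B$ and
\[
\Delta_a=\frac{12\eps p\,\vartheta_aH_j(a)}{q_aT_j}\qquad(a\in B).
\]
Then $\bar P_j$ increases by exactly $12\eps p$. On $B$ we have $\Delta_a\le384\eps(M/R)\,p\vartheta_a\le p\vartheta_a$, so $\theta'\le2p+2/5\le1/2$. Since $\nu_a\le q_a$, and $\theta'_a\ge p\vartheta_a$ on $B$, Lemma~\ref{lem:test} gives
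\[
\frac L8\le\sum_{a\in B}\frac{q_a\Delta_a^2}{p\,\vartheta_a}
=\frac{144\eps^2p}{T_j}\le\frac{4608\,\eps^2pN}{R}.
\]
Thus $N\ge cRN_0$. Together with \eqref{eq:search}, this completes the proof of Theorem~\ref{thm:main}. \qed

\section{Computations for independent inputs}\label{app:indep}

\subsection{Proof of Proposition~\ref{prop:indep}}

\paragraph*{Lower bound}
Let $\pi$ attain $D$, and let $\mu\in\Pi(J)$. The variable $\sum_{k\ne j}\mu_kw_k$ is independent of $w_j$ and has mean at most $1$. Jensen's inequality gives
\[
\int\frac{h_j^2}{h_\mu}\ge\E\frac{w_j^2}{1+\mu_jw_j}.
\]
Average these inequalities with the weights $\lambda=(\pi+\mu)/2$. For $x\ge0$ the function $t\mapsto tx^2/(1+tx)$ is nondecreasing, so
\[
\frac{\lambda_jx^2}{1+\mu_jx}\ge\frac12\,\frac{2\lambda_jx^2}{1+2\lambda_jx}
\ge\frac12\,\frac{\pi_jx^2}{1+\pi_jx}\ge\frac14\min(x,\pi_jx^2).
\]
Hence $R\ge\rho(J)\ge D/4$.

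\paragraph*{Upper bound}
By \eqref{eq:chain}, it suffices to prove $\int\sum_j\lambda_jh_j^2/h_\lambda\le4D$ for every $\lambda\in\Pi(J)$. Put
\[
\psi_j(x)=\E\frac{\lambda_jx}{\lambda_jx+\sum_{k\ne j}\lambda_kw_k},\qquad
\pi_j=\E\psi_j(w_j).
\]
By independence, $\sum_j\pi_j\le1$ and the integral equals $\sum_j\E[w_j\psi_j(w_j)]$. The function $\psi_j$ is nondecreasing with values in $[0,1]$, and $\psi_j(x)/x$ is nonincreasing on $(0,\infty)$.

Let $t>0$ be a median of $w_j$ under $H_j$. Then $\E[w_j\1_{\{w_j\le t\}}]$ and $\E[w_j\1_{\{w_j\ge t\}}]$ are both at least $1/2$. For $x\ge t$,
\[
\pi_j\ge\E\big[\psi_j(w_j)\1_{\{w_j\le t\}}\big]
\ge\frac{\psi_j(x)}x\,\E\big[w_j\1_{\{w_j\le t\}}\big]\ge\frac{\psi_j(x)}{2x},
\]
so that $\psi_j(x)\le\min(1,2\pi_jx)$. Also
\[
\E\big[w_j\psi_j(w_j)\1_{\{w_j<t\}}\big]\le\psi_j(t)/2
\le\E\big[w_j\psi_j(w_j)\1_{\{w_j\ge t\}}\big].
\]
It follows that
\[
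\E[w_j\psi_j(w_j)]\le2\,\E[w_j\min(1,2\pi_jw_j)]\le4\,\E\min(w_j,\pi_jw_j^2).
\]
The right-hand side is nondecreasing in $\pi_j$, so its sum over $j$ is at most $4D$.

\paragraph*{Identical laws}
Put $\chi=\E\min(dw,w^2)$. Taking $\pi_i=1/d$ for $i\ge1$ gives $D\ge\chi$, and concavity in $\pi$ gives $D\le1+\chi$. Since $\min(x,x^2)\ge x-1/4$, we have $\chi\ge3/4$, and so $R\asymp\chi$. Finally,
\[
M=1+\int_1^\infty\big(1-(1-\PP(w>t))^d\big)\,dt,
\]
and $1-(1-x)^d\asymp\min(1,dx)$ on $[0,1]$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}
Let $\bar\Phi$ be the standard normal tail, and define $\zeta_u$ by $\bar\Phi(\zeta_u)=u$. We use Mills' ratio $\bar\Phi(x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$. For $u\le1/2$ it gives $\zeta_u=\sqrt{2\log(1/u)}+O(1)$ and $e^{-\zeta_u^2/2}\asymp u\sqrt{\log(1/u)}$.

\paragraph*{Mean shifting}
Here $w=e^{\delta X-\delta^2/2}$ and $\E w^2=e^{\delta^2}$, so $R\asymp1$. Let $t$ be the value of $w$ at $\zeta_{1/d}$. Then
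\[
\frac t2\le M\le1+t+d\,\E[w\1_{\{w>t\}}]
=1+t+\frac{\bar\Phi(\zeta_{1/d}-\delta)}{\bar\Phi(\zeta_{1/d})}\le Ct,
\]
with $C$ depending on $\delta$. The set $B=\{x_1>\delta+\zeta_{6p}\}$ has $H_1(B)=6p$, and the likelihood ratio is at least $e^{\delta\zeta_{6p}}$ on $B$. This bounds $K(p)$ from below.

\paragraph*{Variance shifting}
Here $w=V^{-1/2}\exp((1-1/V)X^2/2)$. With $a=V/(V-1)>1$, we get $\PP(w>t)\asymp t^{-a}(\log t)^{-1/2}$ for $t\ge2$. By \eqref{eq:iid}, $M$ has the order of the point at which $d\,\PP(w>t)$ falls to $1$, namely $(d/\sqrt{\log d})^{1/a}$. Next,
\[
\E\min(dw,w^2)=\int_0^d2t\,\PP(w>t)\,dt+d\int_d^\infty\PP(w>t)\,dt .
\]
This is of order $1$ if $a>2$, of order $\sqrt{\log d}$ if $a=2$, and of order $d^{2-a}/\sqrt{\log d}$ if $a<2$. Finally, $B=\{x_1>\sqrt V\zeta_{6p}\}$ has $H_1(B)=6p$. On $B$ the likelihood ratio is at least
\[
V^{-1/2}e^{(V-1)\zeta_{6p}^2/2}\asymp\big(p\sqrt{\log(1/p)}\big)^{1-V}. \eqno\qed
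\]

\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

Here $J=\{0,\dots,d\}$, constants may depend on $V$ and $\gamma$, and $d$ is large. Put
\[
k=\lceil5\gamma\rceil+4,\qquad n=\lfloor d/2\rfloor,\qquad
s=\lfloor d/(2k)\rfloor,\qquad \ell=\lceil\log d\rceil .
\]

\paragraph*{The models}
Call the inputs $1,\dots,n$ the main inputs. From the others, form $k$ disjoint blocks of $s$ inputs, and ignore those left over. A main input is \emph{high} if it exceeds a threshold whose nominal exceedance probability is $\tau\le1/d$, to be chosen later. A block input is high if it exceeds the threshold whose nominal exceedance probability is $1/s$. Both thresholds are positive, so the variance shift can only increase these probabilities. Let $\kappa\ge\tau$ be the probability that a main input is high under its own perturbed law. By Mills' ratio,
\begin{equation}\label{eq:kappa}
\kappa\asymp\tau^{1/V}\big(\log(1/\tau)\big)^{(1/V-1)/2}.
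\end{equation}
Both choices of $\tau$ made below satisfy $d\kappa\to\infty$, and hence $p/\kappa\to0$.

A \emph{word} $z$ consists of one input from each block, and is \emph{active} if all of them are high. A \emph{row} $i\in\{1,\dots,n\}$ is active if input $i$ is high. Row $0$ is always active. Let $E$ be the event that more than $\ell$ inputs are high. Under any $H_j$ the expected number of high inputs is at most $k+2$, so
\[
H_j(E)\le(k+2)^\ell/\ell!\le d^{-\gamma}\le p .
\]
Take one bit $\xi_{iz}$ for each row and each word. Put $G_\xi=-1$ if $E$ occurs, or if $\xi_{iz}=1$ for some active row $i$ and some active word $z$. Otherwise put $G_\xi=1$. This model is nonincreasing in each input. A call depends on no bit if the point lies in $E$, and on at most $b=(\ell+1)\ell^k$ bits otherwise.

Changing $\xi_{iz}$ changes $P_j$ by at most $H_j(z\text{ is active})$. These probabilities are at most $s^{1-k}$, and their sum over $z$ is at most $2$. By the Efron--Stein inequality \cite{BLM},
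\[
\Var_\theta P_j\le2(n+1)s^{1-k}=O(d^{-5\gamma-2}).
\]
Since $\alpha\eps^2p^2/m\ge d^{-5\gamma}/(d+1)$, condition \eqref{eq:var} holds.

\paragraph*{The mean probabilities}
We use parameters $\theta_{iz}=\theta_i$ that depend only on the row, with
\begin{equation}\label{eq:adm}
\theta_0=2^{k+1}p,\qquad \theta_i\in\{0,p/\kappa\}\ \ (i\ge1),\qquad
\tau\sum_{i\ge1}\theta_i\le p .
\end{equation}
Under every $H_j$, each block contains a high input with probability at least $1/2$. So some word is active with probability at least $2^{-k}$, and $\bar P_j(\theta)\ge2p$ for all $j\in J$.

Now let $j\in\{0,\dots,n\}$, and put $\kappa_0=1$ and $\kappa_j=\kappa$ for $j\ge1$. Under $H_j$, the number of active words has mean $1$ and is independent of the rows. A union bound gives
\[
\bar P_j(\theta)\le H_j(E)+\theta_0+p+\tau\sum_{i\ge1}\theta_i\le2^{k+2}p .
\]
Consider the event that each block has exactly one high input, and that $j$ is the only high main input (for $j=0$, that there is none). It is disjoint from $E$, and its $H_j$-probability is at least $e^{-k}\kappa_j/2$. On this event, raising $\theta_j$ by $\Delta$ raises the conditional probability of failure by at least $\Delta/2$. Elsewhere it does not lower that probability. The choice
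\[
\Delta=2^{k+6}e^k\,\eps p/\kappa_j
\]
therefore multiplies $\bar P_j$ by at least $1+4\eps$. For large $d$, all the parameters stay below $1/2$.

Write $\nu(j)=\sum_z\nu_{jz}(\theta)$. Lemma~\ref{lem:test} gives $\nu(j)\Delta^2/(\theta_j+\Delta)\ge L/8$. Thus, for every $\theta$ satisfying \eqref{eq:adm},
\begin{equation}\label{eq:rows}
\nu(j)\ge c\,\eps\kappa_jN_0\ \text{ always},\qquad
\nu(j)\ge c\,\kappa_jN_0\ \text{ if }\theta_j\ge p/\kappa_j .
\end{equation}
Recall also that $\sum_j\nu(j)\le bN$.

\paragraph*{Choice of the parameters}
First take $\tau=1/d$. By \eqref{eq:kappa}, $n\kappa$ equals $d^{1-1/V}$ up to a power of $\log d$.

Suppose the procedure has one stage, so that $\nu$ does not depend on $\theta$. For each $j\ge1$, apply \eqref{eq:rows} with $\theta_j=p/\kappa$ and $\theta_i=0$ for the other $i\ge1$. Summing over $j$ gives $bN\ge c\,n\kappa N_0$.

For a general procedure, take $\theta_i=0$ for all $i\ge1$. Use the second inequality of \eqref{eq:rows} for $j=0$, and the first for $j\ge1$. This gives $bN\ge c(1+\eps n\kappa)N_0$, which is the required bound when $V\le2$.

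Finally, let $V>2$. The ratio $\kappa/\tau$ is continuous in the threshold, equals $1$ at zero, and tends to infinity. So we can choose the threshold with $\kappa=d\tau$, which implies $\tau\le1/d$. By \eqref{eq:kappa}, $n\kappa$ then equals $d^{(V-2)/(V-1)}$ up to a power of $\log d$. The choice $\theta_i=p/\kappa$ for \emph{all} $i\ge1$ now satisfies \eqref{eq:adm}. Summing the second inequality of \eqref{eq:rows} under this single law gives $bN\ge c\,n\kappa N_0$ for every procedure.

Since $b=O((\log d)^{k+1})$, the theorem follows. \qed

\end{document}
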